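# On Learning the Latent Structure of Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each sum node of a Sum-Product network (SPN) stands for a latent variable (LV), and the states of the LVs decide how the distribution factorizes. Structure learners search for such a hierarchy heuristically. We show that SPNs can be learned *properly* in quasi-polynomial time. Given only samples from an unknown complete and decomposable SPN of size $m$ over $n$ discrete variables, our algorithm returns a complete and decomposable SPN whose expected log-likelihood is within $\varepsilon$ bits per variable of the optimum. Nothing is assumed about depth, fan-in, variable order, weights or identifiability. For fixed $\varepsilon$ and alphabet, the running time is $2^{\mathrm{polylog}(m)}$ and the learned network has size $m^{O(\log n)}$. The main tool is an entropy inequality: every Boolean combination of $j$ nearly independent splits is nearly independent, with a loss only linear in $j$. We also show that the assumption on the data cannot be dropped. For arbitrary distributions, finding an SPN within a small constant per variable of the best linear-size SPN is NP-hard, even if the output may have quasi-polynomial size.

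## 1 Introduction

Sum-Product networks [1] are deep probabilistic models in which every marginal is computed in one pass. Peharz, Gens, Pernkopf and Domingos [2] gave them a sound interpretation as LV models. Their central observation is that an LV matters only in those contexts in which the LVs above it select a path to its sum node. Consider, for example,

$$p(\mathbf X)=\tfrac12\,f(U)\,g(\mathbf X\setminus U)+\tfrac12\,f'(U')\,g'(\mathbf X\setminus U'),$$

where $f,g,f',g'$ are again SPNs. In one state of the top LV the distribution factorizes along $U$, and in the other along $U'$. The two sets may be unrelated, and the same happens at every level below. Each sample thus comes with its own hidden hierarchy of independencies, none of which need hold in $p$ itself.

In [2], the LV interpretation is used to derive EM, and experiments show that EM works well when a suitable structure is supplied. This leaves the question whether a suitable structure can be found at all. Given samples from an SPN, can we construct an SPN which models them equally well?

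We answer this question affirmatively, up to $\varepsilon$ bits per variable and in quasi-polynomial time (Theorem 2). The learner is *proper*, i.e. its output is itself complete and decomposable. This is the essential requirement, since a model which merely attains a good likelihood, such as an autoregressive predictor, need not permit marginalization. The error is measured per variable, as is customary in density estimation. A constant *total* error would, already for linear-size SPNs, yield an algorithm for learning noisy parities [4], [5].

The difficulty is circular. To group the samples by the state of the top LV we need the splits, and to find a split among $2^n$ candidates we need the groups. Even within one group the task is a balanced cut problem for mutual information, for which submodularity alone gives no useful algorithm [6]. We resolve this by assigning a weighted graph to every single sample, computed from marginals of polylogarithmic order. The true split of a sample is a sparse cut of its graph. Conversely, a fixed set is almost never both a sparse cut and a bad split. It then remains to find cuts which are sparse for many samples at once.

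The use of the generating SPN in this argument is unavoidable. For arbitrary data, the corresponding proper learning problem is NP-hard (Theorem 3).

The rest of this section fixes notation and discusses related work. Section 2 relates LVs to splits and states the entropy inequality. Section 3 presents the learner, Section 4 treats arbitrary data, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Background and Notation

Let $\mathbf X$ consist of $n\ge2$ random variables (RVs) with at most $d\ge2$ states each. Logarithms are to base 2, and $b=\lceil\log d\rceil$. We identify sets of RVs with sets of indices, and write $x[B]$ for the restriction of an assignment $x$ to $B$.

An SPN is a rooted acyclic graph whose leaves are univariate distributions and whose inner nodes are products or convex combinations of their children. The scope $\mathrm{sc}(\mathsf N)$ of a node is the set of RVs at the leaves below it. All our SPNs are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). The size is the number of nodes and edges. An SPN of size $m$ can be rewritten with binary products and at most $m$ nodes, and we assume this form in the analysis.

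For a distribution $p$ and sets $B,W\subseteq\mathbf X$, define

$$\ell_x(B)=-\log p(x[B]),\qquad \iota_x(B,W)=\ell_x(B\cap W)+\ell_x(B\setminus W)-\ell_x(B).$$

Thus $\iota_x(B,W)$ is the number of bits lost on $x$ by splitting $B$ along $W$. Entropy and mutual information are denoted by $H$ and $I$. A set $U\subseteq V$ is *$a$-balanced* in $V$ if $|U|$ and $|V\setminus U|$ are at least $a|V|$.

We use the following published results.

* **Balanced cuts** [7]. There is a constant $C_0\ge1$ and a polynomial-time algorithm which, given a graph with non-negative edge weights on $2\le v\le n$ vertices, finds a $\frac14$-balanced cut of weight at most $C_0\log n$ times the minimum weight of a $\frac13$-balanced cut.
* **Matrix Hoeffding inequality** [8]. If $M_1,\dots,M_t$ are independent symmetric $v\times v$ matrices with mean zero and norm at most $R$, then $\Pr[\lambda_{\max}(\frac1t\sum M_i)\ge\eta]\le v\,e^{-t\eta^2/(8R^2)}$.
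* **Independent sets** [9]. For some constant $\theta>0$, it is NP-hard to approximate the independence number of a graph with $g$ vertices and maximum degree 3 within $\pm5\theta g$.

### 1.2 Related Work

LearnSPN [3] alternates between clustering samples and splitting variables, and many other learners follow related schemes, e.g. [10], [11]. Latent variable distillation [12] obtains LV states from an auxiliary neural model. These methods come without a guarantee relative to the generating network. Our algorithm has the recursive shape of LearnSPN, but chooses clusters and splits jointly.

Sample complexity bounds are given in [13] for tree-shaped SPNs and in [14] for circuits of known structure. The learner in [14] is efficient for selective circuits and otherwise uses exhaustive search. Efficient learners exist for mixtures of constantly many product distributions [15], for non-singular hidden Markov models (HMMs) and latent trees [5], [16], and for bounded-treewidth models whose separators are observed [17], [18]. Sharan et al. [19] showed that every HMM is predicted with small per-symbol loss from windows of logarithmic length. We adopt their error measure. In all these model classes, one decomposition of the variables serves all samples. We know of no earlier subexponential proper learner for SPNs of unrestricted structure.

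Several of our ingredients are classical. Cutting a circuit at a node of balanced scope goes back to [20] and was used for SPNs in [21]. Such depth reductions unfold a *known* SPN into a tree of size $m^{O(\log n)}$, cf. [22], which is also the size of our learned network. The proof of Theorem 1 uses random conditioning, as in the pinning lemma [23], [24]. Our iterative refinements are in the style of weak regularity [25], and we use Shearer's covering argument [26].

## 2 Latent Variables and Splits

### 2.1 Active Nodes

We use the augmented SPN of [2] with twin-weights equal to the sum-weights. For this choice the LVs are independent [2], [27], and a sample is generated as follows. Every sum node draws one of its children according to its weights, and every leaf draws a value. The root is *active*, and so are all children of an active product and the drawn child of an active sum. Each RV has exactly one active leaf and takes its value.

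**Lemma 1.** *Let $p$ be the distribution of an SPN.*

1. *For every state of the LVs and every $V\subseteq\mathbf X$ with $|V|\ge2$, there is an active node $\mathsf N$ such that $V\cap\mathrm{sc}(\mathsf N)$ is $\frac13$-balanced in $V$.*
2. *Conditioned on all nodes of a set $\mathcal N$ being active, $\mathrm{sc}(\mathsf N)$ is independent of $\mathbf X\setminus\mathrm{sc}(\mathsf N)$ for each $\mathsf N\in\mathcal N$.*
3. *For every node $\mathsf N$, set $B$ and $s\ge0$,*
$$\Pr[\mathsf N\text{ is active and }\iota_x(B,\mathrm{sc}(\mathsf N))>s]\le2^{-s/2}.$$

In the third statement, $\iota_x$ is defined by the *unconditioned* distribution. Hence an active node leaves a trace in the low-order marginals of $p$, which can be estimated without observing any LV.

### 2.2 Combining Splits

Exactly independent splits form a Boolean algebra, so they are described by a partition into atoms. We need an approximate version of this fact. Applying submodularity to a formula in $j$ splits loses the size of the formula, which can be exponential in $j$. Moreover, the atoms need not be close to independent. If all RVs are copies of one bit, then every split costs at most one bit, while treating all RVs as independent costs almost one bit per RV. Nevertheless, the following holds.

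**Theorem 1.** *Let the RVs in $B$ have an arbitrary joint distribution, and let $W_1,\dots,W_j\subseteq B$ satisfy $I(W_i;B\setminus W_i)\le I_0$. Let $U$ be any union of cells of the partition of $B$ generated by $W_1,\dots,W_j$. Then, for all $\rho\in(0,1]$,*

$$I(U;B\setminus U)\le j\left(\rho\,b|B|+I_0/\rho\right).$$

## 3 Structure Learning

**Theorem 2.** *There is an algorithm which receives $m$, $\varepsilon\in(0,1]$ and independent samples from the distribution $p$ of an unknown SPN of size at most $m$, runs in time $2^{\mathrm{poly}(\log(md)/\varepsilon)}$, and with probability at least $0.99$ returns a complete and decomposable SPN $q$ with*

$$\mathrm{KL}(p\,\|\,q)\le\varepsilon n .$$

*The network $q$ has depth $O(\log n)$. For fixed $d$ and $\varepsilon$, its size is $m^{O(\log n)}$.*

By the chain rule, the same KL bound holds for every marginal and, on average over the evidence, for every conditional. The network $q$ evaluates all of its own marginals and conditionals exactly.

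### 3.1 Parameters and Estimates

We make no attempt to optimize the parameters. Put

$$D=\lceil\log_{4/3}n\rceil,\quad \kappa=\frac{\varepsilon}{44D},\quad \eta=\frac{\kappa}{6C_0b\log n},\quad T=\left\lceil\frac{5b^3}{\kappa^3}\right\rceil,\quad j=\left\lceil\frac{\log n}{\eta}\right\rceil .$$

Let $\sigma$ be the least positive integer such that, with $J=2m\sigma$ and $\beta=2^{-\sigma}$,

$$\max\{(2J)^{D+2},\;T^2n,\;3j,\;4bn\}\le\beta^{-1/2}.\tag{1}$$

Then $\sigma=O(\log n\log m+\log(b/\varepsilon))$. Finally, let

$$k_0=\lceil192\sigma/\varepsilon\rceil,\qquad k=\lceil42\,Tj^3b\sigma/\kappa^2\rceil,\qquad t=\lceil1200k^2\eta^{-2}\log n\rceil .$$

These three numbers are polynomial in $\Lambda=\log(md)/\varepsilon$.

The algorithm estimates $2^{\mathrm{poly}(\Lambda)}$ probabilities to accuracy $2^{-\mathrm{poly}(\Lambda)}$, using fresh samples at each stage. By Hoeffding's inequality, $2^{\mathrm{poly}(\Lambda)}$ samples make all estimates accurate with probability $0.99$. We assume this from now on. Unless stated otherwise, probabilities refer to a new sample $x\sim p$, with all learned objects fixed.

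First we estimate all marginals on at most $3k$ RVs. Call $x$ *regular* if $p(x[B])\ge\beta(2nd)^{-3k}$ whenever $|B|\le3k$. By a union bound, $x$ is regular with probability at least $1-\beta$. We take the empirical marginals $\hat p$ to be accurate within a factor $\sqrt2$ on regular $x$, and let $\hat\ell_x(B)\in\{0,1,\dots,\infty\}$ be $-\log\hat p(x[B])$, rounded. Then $|\hat\ell_x(B)-\ell_x(B)|\le1$ for regular $x$.

Let $\hat\iota_x$ be the resulting estimate of $\iota_x$. We say that $W$ *passes on* $B$ if $\hat\ell_x(B)<\infty$ and $\hat\iota_x(B,W)\le10\sigma+3$. For regular $x$,

$$\iota_x(B,W)\le10\sigma\;\Longrightarrow\;W\text{ passes on }B\;\Longrightarrow\;\iota_x(B,W)\le11\sigma.\tag{2}$$

A sample must not be allowed to choose freely among all small sets, since it would find accidental patterns. We therefore restrict its choices to a short list shared by all samples. Suppose that $x$ reads a list of *moves* in order. Depending on $x$ and a current state, each move is either ignored or *accepted*, in which case it changes the state. The list is *$\gamma$-saturated* if every move, were it appended, would be accepted with probability at most $\gamma$.

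**Lemma 2.** *If no $x$ accepts more than $h$ moves of any list, then a $\gamma$-saturated list of length at most $2h/\gamma$ can be found by estimating acceptance probabilities to within $\gamma/4$.*

### 3.2 Covers

Fix $V\subseteq\mathbf X$ with $v=|V|>3k$. A *block* is a set $B\subseteq V$ with $k\le|B|\le3k$. For each $x$ we seek blocks which cover every RV about $T$ times and encode $x$ almost optimally. For a multiset $\mathcal C$ of blocks, let $c_i$ be the number of its members containing $i$, and let

$$\Phi_x(\mathcal C)=\sum_{B\in\mathcal C}\hat\ell_x(B)+\frac\kappa2\sum_{i\in V}(T-c_i)^2 .$$

The moves are the blocks, and the state is $\mathcal C$, initially empty. A block is accepted if adding it lowers $\Phi_x$ by at least 1. After it is added, we delete members one at a time, by a fixed rule, as long as some deletion lowers $\Phi_x$ by at least 1.

At most $T^2n/2$ moves are accepted. By Lemma 2 and (1), we obtain a $\beta^2$-saturated list $\mathcal L$ of length at most $\beta^{-5/2}$. Let $\mathcal C(x)$ be the final state of $x$.

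**Proposition 1.** *For every $x$ and $i$ we have $c_i\le6kT$. With probability at least $1-4\beta$, $x$ is* well covered*, meaning that it is regular and*

$$\sum_{B\in\mathcal C(x)}\ell_x(B)\le T\big(\ell_x(V)+3\kappa v\big),\qquad b\sum_{i\in V}|T-c_i|\le\kappa Tv.\tag{3}$$

In particular, $\sum_{B\in\mathcal C(x)}|B|\le2Tv$ for well covered $x$.

### 3.3 The Graph of a Sample

Next, each block $B$ of $\mathcal L$ is divided into atoms. For a partition $\mathcal A$ of $B$, let

$$\mathrm{dist}(W,\mathcal A)=\sum_{A\in\mathcal A}\min\{|A\cap W|,|A\setminus W|\}.$$

Now the moves are the subsets $W\subseteq B$, and the state is a partition $\mathcal A$, initially $\{B\}$. A set $W$ is accepted if it passes on $B$ and $\mathrm{dist}(W,\mathcal A)>\eta|B|$. All cells are then split along $W$.

An accepted move lowers $\sum_A|A|\log|A|$ by at least $\mathrm{dist}(W,\mathcal A)$, so at most $j$ moves are accepted. We obtain a $\beta^5$-saturated list $\mathcal L_B$ with $|\mathcal L_B|+1\le\beta^{-6}$. Let $\mathcal A_B(x)$ be the final partition. Its cells are the *atoms*.

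**Definition 1 (Graph of a sample).** The graph $G_x$ has vertex set $V$. For each $B\in\mathcal C(x)$, counted with multiplicity, and each $A\in\mathcal A_B(x)$, we add weight $1/(T|A|)$ to every pair of vertices in $A$. The weight of the cut $(U,V\setminus U)$ is denoted by $\mathrm{cut}_x(U)$. We say that $U$ *fits* $x$ if $\mathrm{cut}_x(U)\le\kappa v/b$.

An atom $A$ contributes $|A\cap U||A\setminus U|/(T|A|)$ to the cut. Therefore

$$T\,\mathrm{cut}_x(U)\le\sum_{B\in\mathcal C(x)}\mathrm{dist}(U,\mathcal A_B(x))\le2T\,\mathrm{cut}_x(U).\tag{4}$$

The next two propositions state that true splits are sparse cuts, and that sparse cuts are good splits.

**Proposition 2.** *With probability at least $1-5\beta$, there is a node $\mathsf N$ of the generating SPN such that $U=V\cap\mathrm{sc}(\mathsf N)$ is $\frac13$-balanced in $V$ and $\mathrm{cut}_x(U)\le2\eta v$.*

**Proposition 3.** *For every fixed $U\subseteq V$,*

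$$\Pr[x\text{ is well covered},\ U\text{ fits }x,\ \iota_x(V,U)>11\kappa v]\le\beta .$$

### 3.4 Finding the States of a Latent Variable

Fig. 1 shows the learner. Each call creates one sum node, whose LV has one state for each selected split. For small sets, $|V|\le3k$, no graphs are needed, and "$U$ fits $x$" means that $U$ passes on $V$.

> **procedure** Learn($V$)
> 1. If $|V|\le k_0$, return the table $\hat p$ on $V$, written as a sum of products of indicators.
> 2. Draw a fresh dataset of $nJ\beta^{-3}$ samples.
> 3. If $|V|\le3k$, let the candidates be all $\frac13$-balanced subsets of $V$.
> 4. Otherwise, construct the lists $\mathcal L$ and $\mathcal L_B$ from separate samples. For every $t$-tuple from the dataset, with repetitions allowed, average the $t$ graphs and apply the balanced cut algorithm. The resulting sets are the candidates.
> 5. For $a=1,\dots,J$, choose the candidate $U_a$ fitting the most samples which none of $U_1,\dots,U_{a-1}$ fits.
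> 6. Return $\frac1J\sum_{a=1}^J\mathrm{Learn}(U_a)\times\mathrm{Learn}(V\setminus U_a)$.

*Fig. 1. Pseudo-code for structure learning.*

**Proposition 4.** *In every call with $|V|>k_0$, with probability at least $1-2J\beta$ some $U_a$ satisfies $\iota_x(V,U_a)\le11(\kappa|V|+\sigma)$.*

For $n>k_0$, the network $q$ of Theorem 2 is the equal mixture of Learn($\mathbf X$) and the uniform distribution. Its splits need not be scopes of the generating SPN, which are in general not identifiable. This does no harm, because Lemma 1 applies to every set $V$ that the recursion may produce.

## 4 Arbitrary Data

One may ask for an *agnostic* version of Theorem 2, in which $p$ is arbitrary and $q$ has to compete with the best SPN of a given size. This is intractable, even when the competitors have linear size and the output may be much larger.

**Theorem 3.** *There are constants $w,\varepsilon_0>0$ with the following property. Suppose that a randomized quasi-polynomial algorithm, given samples from any distribution $p$ on $\{0,1\}^n$, returns with probability at least $2/3$ an SPN $q$ such that*

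$$\mathbb E_p\log q(x)\ \ge\ \mathbb E_p\log\mathcal S(x)-\varepsilon_0n$$

*for all SPNs $\mathcal S$ of size at most $wn$. Then every problem in NP has a randomized quasi-polynomial algorithm.*

## 5 Conclusion

The LV interpretation says that each sample of an SPN factorizes along its own hidden splits. We showed that these splits leave enough of a trace in low-order marginals to construct an almost equally good hierarchy of LVs. Hence every SPN can be learned as an SPN, to any fixed per-variable accuracy, in quasi-polynomial time. For arbitrary data the corresponding task is NP-hard.

The exponent of the running time is large, and the algorithm is not intended for practical use. We do not know whether the output can have polynomial size, or whether a weaker guarantee is possible for data which are merely close to an SPN.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**ad 1.** Walk down from the root, always moving to an active child whose scope contains the most RVs of $V$. This number is unchanged at a sum, at most halved at a product, and at most 1 at a leaf. Take the first node at which it is at most $2|V|/3$.

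**ad 2.** By completeness and decomposability, the active nodes having a given RV in their scope form one path from the root to a leaf. Call the random draws at $\mathsf N$ and its descendants *inner*, and all other draws *outer*.

The activity of a node depends only on its proper ancestors. So for $\mathsf N$ and all non-descendants of $\mathsf N$, it depends only on outer draws. Given that $\mathsf N$ is active, the path property shows that a descendant is active exactly if it is reached from $\mathsf N$, which depends only on inner draws. The conditioning event is thus the intersection of an inner and an outer event, and the two groups of draws remain independent.

On this event, the RVs in $\mathrm{sc}(\mathsf N)$ are determined by inner draws. The path of any other RV avoids $\mathsf N$ and its descendants, so that RV is determined by outer draws.

**ad 3.** Let $W=\mathrm{sc}(\mathsf N)$, let $\pi>0$ be the probability that $\mathsf N$ is active, and let $p'$ be the distribution conditioned on this event. Since $p\ge\pi p'$, part 2 gives

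$$p(x[B\cap W])\,p(x[B\setminus W])\ge\pi^2p'(x[B]).$$

Thus $\iota_x(B,W)>s$ implies $\pi p'(x[B])<2^{-s}p(x[B])/\pi$. Summing over these $x[B]$ bounds the probability in question by $2^{-s}/\pi$. It is also at most $\pi$, and hence at most $2^{-s/2}$. ∎

### A.2 Proof of Theorem 1

For a partition $\mathcal A$ of $B$ and $R\subseteq B$, define

$$\mathrm{TC}(\mathcal A\mid R)=\sum_{A\in\mathcal A}H(A\mid R)-H(B\mid R),\qquad \Psi(\mathcal A)=\min_R\{b|R|+\mathrm{TC}(\mathcal A\mid R)\}.$$

If $U$ is a union of cells, then for every $R$,

$$I(U;B\setminus U)\le H(R)+I(U;B\setminus U\mid R)\le b|R|+\mathrm{TC}(\mathcal A\mid R).$$

Hence $I(U;B\setminus U)\le\Psi(\mathcal A)$. Since $\Psi(\{B\})=0$, it suffices to prove

$$\Psi(\mathcal A')\le\Psi(\mathcal A)+\rho b|B|+I_0/\rho\tag{5}$$

whenever $\mathcal A'$ arises by splitting all cells of $\mathcal A$ along a set $W$ with $I(W;B\setminus W)\le I_0$.

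Let $R$ attain $\Psi(\mathcal A)$. Give each cell $A\in\mathcal A$ an independent uniform time $\tau_A\in[0,1]$, and let $R_\tau$ be the union of $R$ and all cells with time below $\tau$. By definition,

$$\mathrm{TC}(\mathcal A'\mid R_\tau)=\mathrm{TC}(\mathcal A\mid R_\tau)+\sum_{A\in\mathcal A}I(A\cap W;A\setminus W\mid R_\tau).\tag{6}$$

The first term is at most $\mathrm{TC}(\mathcal A\mid R)$. Indeed, order the cells by time and write $\mathrm{TC}(\mathcal A\mid R)=\sum_AI(A;\text{earlier cells}\mid R)$. Conditioning on an initial segment of cells removes the terms of that segment and, by the chain rule, does not increase the others.

For the second term, the chain rule gives, for all $A,Q\subseteq B$,

$$I(W;B\setminus W\mid Q)\ge I(A\cap W;A\setminus W\mid Q)+I(W;B\setminus W\mid Q\cup A).$$

Apply this first with $Q=\emptyset$ and $A=R$, and then to the cells in order of time. We obtain

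$$\sum_{A\in\mathcal A}I(A\cap W;A\setminus W\mid R_{\tau_A})\le I_0.\tag{7}$$

Let $g_A(\tau)$ be the expectation of $I(A\cap W;A\setminus W\mid R_\tau)$ given $\tau_A\ge\tau$. As the times are independent, this is also its expectation given $\tau_A=\tau$. So (7) yields $\sum_A\int_0^1g_A(\tau)\,d\tau\le I_0$. The term of $A$ in (6) vanishes if $\tau_A<\tau$, so its expectation is at most $g_A(\tau)$.

Now draw $\tau$ uniformly from $[0,\rho]$. The sum in (6) has expectation at most $I_0/\rho$, and $\mathbb E|R_\tau|\le|R|+\rho|B|$. Taking expectations in $\Psi(\mathcal A')\le b|R_\tau|+\mathrm{TC}(\mathcal A'\mid R_\tau)$ proves (5). ∎

### A.3 Proof of Lemma 2

Start with the empty list. Estimate, for each move, the probability that it would be accepted if appended. If some estimate is at least $3\gamma/4$, append that move and repeat. Otherwise stop, in which case the list is $\gamma$-saturated.

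Every entry is accepted with probability at least $\gamma/2$. These probabilities sum to the expected number of accepted moves, which is at most $h$. ∎

### A.4 Proof of Proposition 1

Put $e_i=T-c_i$ and note that $\kappa k\ge4$. Deleting $B\in\mathcal C(x)$ changes $\Phi_x$ by $-\hat\ell_x(B)+\kappa\sum_{i\in B}(e_i+\frac12)$. This exceeds $-1$, so

$$\hat\ell_x(B)+1\le\kappa\sum_{i\in B}(e_i+1)\qquad\text{for all }B\in\mathcal C(x).\tag{8}$$

The left side is positive. Hence $\sum_{i\in B}c_i\le|B|(T+1)\le6kT$, which proves the first claim.

Let $\mathcal F$ be the smallest family which contains $V$ and, with each member $V'$ of size above $3k$, both sides of every $\frac13$-balanced split of $V'$ along the scope of a node. Then $|\mathcal F|\le(2m)^{D+1}\le\beta^{-1/2}$, and the members of size at most $3k$ are blocks. Each of the following fails with probability at most $\beta$:

* $x$ is regular.
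* $\ell_x(V)\le2bv$. The failure probability is at most $d^v2^{-2bv}\le2^{-v}$.
* $\iota_x(V',\mathrm{sc}(\mathsf N))\le10\sigma$ for all $V'\in\mathcal F$ and all active $\mathsf N$. By Lemma 1, the failure probability is at most $m|\mathcal F|\beta^5$.
* No block in $\mathcal F$ would be accepted after $\mathcal L$. By saturation, the failure probability is at most $|\mathcal F|\beta^2$.

Assume that all four hold. Splitting $V$ recursively along active nodes gives a partition $\mathcal P\subseteq\mathcal F$ into at most $v/k$ blocks, with

$$\sum_{B\in\mathcal P}\ell_x(B)\le\ell_x(V)+10\sigma v/k\le\ell_x(V)+\kappa v.$$

Adding $B\in\mathcal P$ changes $\Phi_x$ by $\hat\ell_x(B)-\kappa\sum_{i\in B}(e_i-\frac12)$, which exceeds $-1$. Thus $\kappa\sum_{i\in B}e_i\le\ell_x(B)+\kappa|B|$. Summing over $\mathcal P$ gives $\kappa\sum_{i\in V}e_i\le\ell_x(V)+2\kappa v$.

Now sum (8) over $\mathcal C(x)$ and use $c_i(e_i+1)=(T-1)e_i+T-e_i^2$. This gives

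$$\sum_{B\in\mathcal C(x)}\ell_x(B)+\kappa\sum_ie_i^2\le T\big(\ell_x(V)+3\kappa v\big)\le5bTv.$$

The first part of (3) follows. By Cauchy–Schwarz and the choice of $T$, we have $\sum_i|e_i|\le v\sqrt{5bT/\kappa}\le\kappa Tv/b$, which is the second part. ∎

### A.5 Proof of Proposition 2

For each node $\mathsf N$ and each $B$ in $\mathcal L$, exclude two events. The first is that $\mathsf N$ is active and $\iota_x(B,\mathrm{sc}(\mathsf N))>10\sigma$. The second is that $B\cap\mathrm{sc}(\mathsf N)$ would be accepted after $\mathcal L_B$. Each has probability at most $\beta^5$, for a total of at most $2m|\mathcal L|\beta^5\le\beta$. Also exclude that $x$ is not well covered.

By Lemma 1, some active $\mathsf N$ makes $U=V\cap\mathrm{sc}(\mathsf N)$ $\frac13$-balanced. For every $B\in\mathcal C(x)$, the set $B\cap U$ passes on $B$ by (2), and yet it would not be accepted. Therefore $\mathrm{dist}(U,\mathcal A_B(x))\le\eta|B|$. By (4), $\mathrm{cut}_x(U)\le2\eta v$. ∎

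### A.6 Proof of Proposition 3

If $\nu=p(\cdot\mid F)$ for an event $F$, then $\nu\le p/p(F)$. So for every set $B$,

$$H_\nu(B)\le\mathbb E_\nu\,\ell_x(B)\le H_\nu(B)+\log(1/p(F)).\tag{9}$$

Let $E$ be the event in the proposition and suppose that $p(E)>\beta$. Below, expectations and entropies refer to $\mu=p(\cdot\mid E)$.

**Describing the cover.** Place the members of $\mathcal C(x)$, by a fixed rule, into $r=\lfloor2Tv/k\rfloor$ slots. Let $B_u$ be the block in slot $u$, with $B_u=\emptyset$ for an unused slot. Let $Y_u$ record $B_u$ and the sequence of subsets of $B_u$ accepted by $x$, and put $Y=(Y_1,\dots,Y_r)$. Each $Y_u$ takes at most $1+\beta^{-5/2}\beta^{-6j}\le2^{9j\sigma}$ values. Hence

$$H(Y_u)\le9j\sigma,\qquad H(Y)\le18j\sigma Tv/k\le\kappa v/2.\tag{10}$$

**Splitting one block.** Fix a value $y$ of $Y_u$, of probability $\mu(y)>0$. It determines a block $B$, at most $j$ accepted sets, and the partition $\mathcal A$ which they generate. Let $\nu=\mu(\cdot\mid Y_u=y)$. Each accepted set $W$ has $\iota_x(B,W)\le11\sigma$ on the support of $\nu$, by (2). So (9) gives

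$$I_\nu(W;B\setminus W)\le12\sigma+\log(1/\mu(y)).$$

Moving one RV across a split changes the mutual information by at most $b$, and $\mathrm{dist}(U,\mathcal A)$ such moves turn $B\cap U$ into a union of atoms. Theorem 1 with $\rho=\kappa/(jb)$ therefore yields

$$I_\nu(B\cap U;B\setminus U)\le b\,\mathrm{dist}(U,\mathcal A)+\kappa|B|+\frac{j^2b}{\kappa}\Big(12\sigma+\log\frac1{\mu(y)}\Big).$$

Average over $y$ and sum over the slots. The first term contributes at most $2\kappa Tv$, by (4) and because $U$ fits $x$ on $E$. The second contributes at most $2\kappa Tv$. By (10), the third contributes at most $21rj^3b\sigma/\kappa\le\kappa Tv$. Thus

$$\sum_uI(B_u\cap U;B_u\setminus U\mid Y_u)\le5\kappa Tv.\tag{11}$$

Furthermore, (9) and (3) give

$$\sum_uH(B_u\mid Y_u)\le\mathbb E\sum_{B\in\mathcal C(x)}\ell_x(B)\le T\big(\mathbb E\,\ell_x(V)+3\kappa v\big).\tag{12}$$

**Combining the blocks.** Condition on a value of $Y$, which fixes the cover. Order the RVs of $U$, and let $h_i\in[0,b]$ be the entropy of RV $i$ given its predecessors in $U$. Since $H(B\cap U)\ge\sum_{i\in B\cap U}h_i$ for every $B$, this conditional distribution satisfies

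$$\sum_uH(B_u\cap U)\ge\sum_{i\in U}c_ih_i\ge T\,H(U)-b\sum_{i\in U}|T-c_i|.$$

The same holds for $V\setminus U$. Add both inequalities, average over $Y$, and use (3). Conditioning on $Y_u$ in place of $Y$ can only increase the entropies in slot $u$. With (11) and (12), we get

$$\begin{aligned}T\big(H(U\mid Y)+H(V\setminus U\mid Y)\big)&\le\sum_u\big(H(B_u\cap U\mid Y_u)+H(B_u\setminus U\mid Y_u)\big)+\kappa Tv\\&\le T\big(\mathbb E\,\ell_x(V)+9\kappa v\big).\end{aligned}$$

Finally, (9) gives $\mathbb E\,\ell_x(U)\le H(U\mid Y)+H(Y)+\sigma$, and likewise for $V\setminus U$. Hence

$$\mathbb E\,\iota_x(V,U)\le9\kappa v+2H(Y)+2\sigma\le11\kappa v .$$

This contradicts the definition of $E$. ∎

### A.7 Proof of Proposition 4

Let $v=|V|$. Say that a node $\mathsf N$ *serves* $x$ if $V\cap\mathrm{sc}(\mathsf N)$ is $\frac13$-balanced and either has cut weight at most $2\eta v$ in $G_x$ (for $v>3k$) or passes on $V$ (for $v\le3k$). The probability that no node serves $x$ is at most $5\beta$. This follows from Proposition 2 in the first case, and from Lemma 1 and (2) in the second.

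We claim that if one node serves all samples in a non-empty part $\mathcal R$ of the dataset, then some candidate fits at least half of $\mathcal R$. For $v\le3k$ this is clear.

For $v>3k$, let $L_x$ be the Laplacian of $G_x$, so that $\mathrm{cut}_x(U)=\mathbf 1_U^\top L_x\mathbf 1_U$. By Proposition 1, all weighted degrees are at most $6k$. Thus $L_x$ is positive semidefinite with norm at most $12k$. Let $\bar L$ be the mean of $L_x$ over $\mathcal R$. By the matrix Hoeffding inequality and the choice of $t$, there are $x_1,\dots,x_t\in\mathcal R$ with

$$\lambda_{\max}\Big(\bar L-\frac1t\sum_iL_{x_i}\Big)\le\eta .$$

The average of their graphs has a $\frac13$-balanced cut of weight at most $2\eta v$. The candidate $U$ computed from this tuple therefore satisfies

$$\mathbf 1_U^\top\bar L\,\mathbf 1_U\le2C_0\eta v\log n+\eta v\le\kappa v/(2b).$$

Markov's inequality proves the claim.

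Let $z$ be the fraction of the dataset which no node serves, and let $z_a$ be the fraction which none of $U_1,\dots,U_a$ fits. If $z_a>z$, some node serves unfitted samples making up at least a fraction $(z_a-z)/m$ of the dataset. By the claim, $z_{a+1}-z\le(1-\frac1{2m})(z_a-z)$. Hence $z_J\le z+\beta$.

There are at most $2^{nJ}$ possible lists of splits. By Hoeffding's inequality and a union bound, $z$ and $z_J$ are within $\beta$ of the corresponding probabilities, except with probability $\beta$ over the dataset. We count this among the estimates of Section 3.1. Thus a new sample is fitted by some $U_a$ with probability at least $1-8\beta$.

For $v>3k$, apply Proposition 1, and Proposition 3 to each $U_a$. For $v\le3k$, use regularity and (2). In both cases the total failure probability is at most $(12+J)\beta\le2J\beta$. ∎

### A.8 Proof of Theorem 2

If $n\le k_0$, return the full table with add-one smoothing. From $M$ samples, its expected KL divergence is at most $\log(1+d^n/M)$, so Markov's inequality gives the result with $M=O(d^n/\varepsilon)$. Now let $n>k_0$.

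**Structure and cost.** Learn($V$) has scope $V$ and is complete and decomposable by construction. All splits are $\frac14$-balanced, so there are at most $D$ levels of splits and at most $(2J)^{D+1}$ calls. Each table has at most $d^{k_0}$ entries. The size is therefore $2^{O(b\sigma/\varepsilon)}$, which is $m^{O(\log n)}$ for fixed $d$ and $\varepsilon$.

Each call enumerates blocks, subsets of blocks and $t$-tuples of samples, and handles lists of length $2^{O(\sigma)}$. The total time is $2^{\mathrm{poly}(\Lambda)}$.

**Accuracy.** By Proposition 4 and (1), with probability at least $1-2\sqrt\beta$ the sample $x$ is regular and every call which is not a table offers a split as in Proposition 4. For such $x$, follow these splits from the root. This selects a binary tree ending in tables $B_1,\dots,B_r$, where $r\le4n/k_0$. The sets on each level are disjoint, and the costs $\iota_x$ telescope:

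$$\sum_u\ell_x(B_u)\le\ell_x(\mathbf X)+11\kappa nD+11\sigma r.$$

The tree contributes $\frac12J^{-(r-1)}\prod_u\hat p(x[B_u])$ to $q(x)$. Since $\log J+1\le\sigma$,

$$\log\frac{p(x)}{q(x)}\le1+11\kappa nD+12\sigma r\le1+\frac{\varepsilon n}{2}.$$

For all other $x$, the uniform component ensures $\log(p(x)/q(x))\le bn+1$. By (1),

$$\mathrm{KL}(p\,\|\,q)\le1+\frac{\varepsilon n}2+2\sqrt\beta\,(bn+1)\le2+\frac{\varepsilon n}{2}\le\varepsilon n .\qquad∎$$

### A.9 Proof of Theorem 3

Let $G$ have $g$ vertices, maximum degree 3 and independence number $\alpha$. Take $\theta$ from Section 1.1, and put $\Delta=\lceil3/\theta^2\rceil$ and $\varepsilon_0=\theta/(2\Delta)$. We may assume that $g$ is large.

**The distribution.** Form a bipartite multigraph on $g+g$ vertices by letting each left vertex choose $\Delta$ random neighbours. Except with probability $4^g(1-\theta)^{\theta g\Delta}\le4^ge^{-3g}$, any two sets of at least $\theta g$ vertices on opposite sides are joined by an edge. Replace every vertex of $G$ by a *cloud* of $g$ vertices, and every edge by a copy of this bipartite graph. Call the result $\Gamma$.

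The distribution $p$ has an independent uniform bit for each edge of $\Gamma$. For each vertex it has a further bit, equal to the parity of the incident edges. There are $n\le2\Delta g^2$ bits.

**A good small SPN.** The clouds of a maximum independent set of $G$ contain $\alpha g$ pairwise non-adjacent vertices. Each of them, together with its edges, forms a set of even parity, and these sets are disjoint. Take the uniform distribution subject to these $\alpha g$ constraints. A parity constraint is represented by a chain with two sum nodes per bit. So this is an SPN of size at most $wn$, for an absolute constant $w$, and its expected log-likelihood is $-n+\alpha g$.

**Partitions into small sets.** We claim that every partition $\mathcal P$ of the bits into sets of size at most $\theta g$ satisfies

$$\sum_{B\in\mathcal P}H_p(B)\ge n-\alpha g-3\theta g^2.\tag{13}$$

The distribution $p$ is uniform on a linear space. Its parity checks correspond to vertex sets, each check being supported on the vertex set and its boundary edges. Hence $|B|-H_p(B)$ is the number of connected components of $\Gamma$ minus the edges in $B$ whose vertices all belong to $B$.

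These components, taken over all $B\in\mathcal P$, are disjoint. Choose one vertex from each, forming a set $U$ with $|U|=n-\sum_BH_p(B)$. An edge between two vertices of $U$ lies on the boundary of both components, so both belong to the same $B$. Thus the induced graph $\Gamma[U]$ has components of size at most $\theta g$.

Call a cloud *heavy* if it contains at least $3\theta g$ vertices of $U$. Suppose that two adjacent clouds are heavy. Collect components of $\Gamma[U]$ until they first contain at least $\theta g$ vertices of one of the two clouds. They then contain at most $2\theta g$ vertices of the other, leaving at least $\theta g$ of its vertices in $U$ uncollected. No edge joins collected and uncollected vertices, a contradiction. So the heavy clouds form an independent set of $G$, and $|U|\le\alpha g+3\theta g^2$. This proves (13).

**Arbitrary SPNs.** Let $q$ be an SPN of size $m$, and let $q^{\mathcal N}$ be its distribution given that all nodes in $\mathcal N$ are active. By parts 1 and 2 of Lemma 1,

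$$q^{\mathcal N}(x[V])\le m\max_{\mathsf N}\;q^{\mathcal N\cup\{\mathsf N\}}(x[V\cap\mathrm{sc}(\mathsf N)])\;q^{\mathcal N\cup\{\mathsf N\}}(x[V\setminus\mathrm{sc}(\mathsf N)]).$$

The maximum runs over the nodes which split $V$ in a $\frac13$-balanced way and are active together with $\mathcal N$ with positive probability.

Apply this recursively, starting from $(\mathbf X,\emptyset)$ and stopping at sets of size at most $\theta g$. Over all $x$, at most $F=(2m)^{D+1}$ pairs $(B,\mathcal N)$ can occur. For each $x$ we obtain a partition $\mathcal P$ into at most $r=3n/(\theta g)=O(g)$ sets, with

$$q(x)\le m^r\prod_{B\in\mathcal P}q^{\mathcal N_B}(x[B]).$$

Let $Q(x)=1+\sum q^{\mathcal N}(x[B])/p(x[B])$, summed over all possible pairs. Then $\mathbb E_pQ\le1+F$. On the support of $p$ we have $\log p(x[B])=-H_p(B)$, so (13) gives

$$\log q(x)\le-n+\alpha g+3\theta g^2+r\log(mQ(x)).$$

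By Jensen's inequality,

$$\mathbb E_p\log q(x)\le-n+\alpha g+3\theta g^2+O(g\log n\log m).\tag{14}$$

**The reduction.** Run the assumed learner on $p$, which is easy to sample. Let $q$ be the equal mixture of its output and the uniform distribution. The size of $q$ is quasi-polynomial, so the last term of (14) is $o(g^2)$. If the learner succeeds, then also

$$\mathbb E_p\log q(x)\ge-n+\alpha g-\theta g^2-1 .$$

Since $\log q(x)\in[-n-1,0]$, sampling gives an estimate $\hat L$ of this expectation within $\theta g^2$, with high probability. Then $(n+\hat L)/g$ is within $5\theta g$ of $\alpha$. This solves an NP-hard problem in randomized quasi-polynomial time. ∎
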